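# A short proof of the polynomial complexity of an inexact interior-point method for convex quadratic symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Toh proved that their inexact infeasible path-following algorithm for convex quadratic programming over a symmetric cone of rank $n$ reaches an $\epsilon$-approximate solution in $O(n^2\log(1/\epsilon))$ iterations. We give a short proof of this theorem, with the same neighborhood, error tolerances and step lengths. As in the original, the constraint map is surjective, the parameters are fixed and give positive step lengths, and the starting point dominates an optimal solution by a prescribed margin. The main step is a single inequality in the cone order that controls the infeasibility and the errors in the feasibility equations together. The resulting constant is explicit, and it stays bounded as the feasibility tolerances approach their admissible limit.

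**Keywords.** symmetric cone programming, convex quadratic programming, infeasible interior-point method, inexact search direction, iteration complexity

## 1. Introduction

This paper gives a short proof of the iteration bound of Li and Toh [4, Theorem 3] for an inexact primal-dual interior-point method (IPM). Let $\mathcal J$ be a Euclidean Jordan algebra of rank $n$, not necessarily simple, and let $\mathcal K$ be its cone of squares. The problem and its dual are

$$
\begin{aligned}
(P)\quad&\min\ \tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle &&\text{s.t. } \mathcal Ax=b,\ \ x\in\mathcal K,\\
(D)\quad&\max\ -\tfrac12\langle x,\mathcal Hx\rangle+b^Ty &&\text{s.t. } \mathcal A^Ty+z=\mathcal Hx+c,\ \ z\in\mathcal K.
\end{aligned}
$$

Here $\mathcal A:\mathcal J\to\mathbb R^m$ is linear and $\mathcal H:\mathcal J\to\mathcal J$ is self-adjoint and positive semidefinite. Two assumptions are in force throughout.

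**Assumption 1.** There is a solution $(x_*,y_*,z_*)$, that is, a point that satisfies the constraints of (P) and (D) and has $\langle x_*,z_*\rangle=0$.

**Assumption 2.** $\mathcal A$ is onto. We write $\mathcal A^+=\mathcal A^T(\mathcal A\mathcal A^T)^{-1}$.

Assumption 1 is implied by the strict feasibility assumed in [4].

The convergence theory of infeasible IPMs with exact directions goes back to Kojima, Megiddo and Mizuno [3], Zhang [13] and Mizuno [6]; see also [12, Chapter 6]. Polynomial bounds were obtained for semidefinite programming (SDP) by Zhang [14] and for symmetric cones by Rangarajan [8]. We use two devices from this literature. One compares the iterate with an auxiliary point that has the same residual. The other shifts the search direction into a subspace on which $\langle x,z\rangle\ge0$.

Zhou and Toh [15] proved an $O(n^2\log(1/\epsilon))$ bound for linear SDP with errors allowed in all three Newton equations. Li and Toh extended it to convex quadratic SDP [5] and to symmetric cones [4]. Short analyses are known for some other methods, but they do not cover this one. Gondzio [2] treats feasible iterates, with errors only in the complementarity equation. Roos [9] treats exact full Newton steps for linear programming.

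The difficult part of [4] is the bound on the second-order term of the Newton step. Its proof takes ten lemmas [4, Lemmas 11–20] and relies on bounds for the traces of the iterates [4, Lemma 6]. The infeasibility, the errors, and the image of the primal error under $\mathcal H$ are estimated separately and then combined in a quadratic inequality.

In this paper we represent all three by one vector $g$. We show that $-\kappa\bar w\preceq g\preceq\kappa\bar w$, where $\bar w$ is the usual auxiliary point and $\kappa$ is a constant. The scaled size of $\bar w$ is easy to bound, and the estimate follows by the triangle inequality. No bound on the iterates or on the scaling operators is needed, and no cross terms have to be expanded. The argument also removes the trace hypothesis [4, (18)]. It replaces the factor $(1-\delta)^{-2}$ of [4, Lemma 10] by $\min\{(1-\delta)^{-2},(1+\bar\sigma)^2\}$, where $\delta$ and $\bar\sigma$ are the tolerance parameters defined below.

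This domination argument is our contribution. The algorithm, the residual recursion, the auxiliary point and the expansion of the complementarity product along a step come from [15, 4]. Bounding a scaled cone element through its trace is also done, for the infeasibility term alone, in [4, Lemma 18]. We prove everything we use, apart from four standard facts about Jordan algebras.

Section 2 lists those facts. Section 3 describes the neighborhood of the infeasible central path. Section 4 states the algorithm and derives the complexity theorem from the key estimate, Lemma 5, which is proved in Section 5.

## 2. Euclidean Jordan algebras

Let $\circ$ be the product of $\mathcal J$ and $e$ its unit. Put $L(x)u=x\circ u$ and $\mathbf Q(x)=2L(x)^2-L(x^2)$, so that $\mathbf Q(x)e=x^2$. We write $u\preceq a$ if $a-u\in\mathcal K$, and $a\succ0$ if $a\in\operatorname{int}\mathcal K$. The notation $\pm u\preceq a$ means $-a\preceq u\preceq a$. The following facts are standard.

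**(J1)** [1, Theorem III.1.2, Propositions II.4.3 and III.1.5] Every $x$ has a spectral decomposition $x=\sum_{i=1}^n\lambda_iq_i$ with real eigenvalues $\lambda_i$, where $q_i^2=q_i\neq0$, $q_i\circ q_j=0$ for $i\ne j$, and $\sum_i q_i=e$. Powers of $x$ are taken eigenvalue by eigenvalue. With $\operatorname{tr}x=\sum_i\lambda_i$, the inner product $\langle x,u\rangle=\operatorname{tr}(x\circ u)$ makes every $L(x)$, and hence every $\mathbf Q(x)$, self-adjoint.

**(J2)** [1, Theorem III.2.1] The cone $\mathcal K$ is self-dual. An element lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when its eigenvalues are nonnegative (positive).

**(J3)** [1, Propositions II.3.1, II.3.3 and III.2.2] For $p,x\succ0$,
$$
\mathbf Q(p)\mathcal K=\mathcal K,\quad \mathbf Q(p)^{-1}=\mathbf Q(p^{-1}),\quad \mathbf Q(p)^2=\mathbf Q(p^2),\quad (\mathbf Q(p)x)^{-1}=\mathbf Q(p^{-1})x^{-1}.
$$

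**(J4)** [7] For $x,z\succ0$ there is a unique $s\succ0$ with $\mathbf Q(s)z=x$. The element $p=s^{-1/2}$ is called the Nesterov–Todd (NT) scaling of $(x,z)$. By (J3) it satisfies $\mathbf Q(p)x=\mathbf Q(p^{-1})z$.

We use the norms $\|x\|=\langle x,x\rangle^{1/2}=(\sum_i\lambda_i^2)^{1/2}$ and $\|x\|_2=\max_i|\lambda_i|\le\|x\|$. Note that $\|x\|_2\le t$ is the same as $\pm x\preceq te$.

**Lemma 1.** Let $a,u,v\in\mathcal J$, with $v\succeq\lambda e$ for some $\lambda>0$.

(a) $\|a\circ u\|\le\|a\|\,\|u\|$ and $\lambda\|u\|\le\|v\circ u\|$.

(b) If $\pm u\preceq a$, then $\lambda\|u\|\le\langle v,a\rangle$.

*Proof.* (a) By (J2), $\langle L(a)u,u\rangle=\langle a,u^2\rangle$ lies between $\lambda_{\min}(a)\|u\|^2$ and $\lambda_{\max}(a)\|u\|^2$. So the self-adjoint operator $L(a)$ has its spectrum in $[\lambda_{\min}(a),\lambda_{\max}(a)]$. This gives the first inequality, and the same fact for $L(v)$ gives the second.

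(b) We have $a\succeq0$ and $\|a\|^2-\|u\|^2=\langle a-u,a+u\rangle\ge0$. Hence $\lambda\|u\|\le\lambda\|a\|\le\lambda\operatorname{tr}a\le\langle v,a\rangle$. □

## 3. The infeasible central path and its neighborhood

We work with triples $w=(x,y,z)\in\mathcal J\times\mathbb R^m\times\mathcal J$. The relation $w\preceq w'$ means $x\preceq x'$ and $z\preceq z'$, with no condition on the middle components. Let $w_*=(x_*,y_*,z_*)$ and define
$$
\mathcal Mw=(-\mathcal Hx+\mathcal A^Ty+z,\ \mathcal Ax),\qquad R(w)=\mathcal Mw-(c,b)=\mathcal M(w-w_*).
$$
Thus $R(w)$ is the pair of dual and primal residuals. Convexity is used only through the implication
$$
\mathcal Mw=0\quad\Longrightarrow\quad\langle x,z\rangle=\langle x,\mathcal Hx\rangle\ge0.\tag{1}
$$

Fix $\gamma\in(0,1)$ and $0<\gamma_p\le\gamma_d$ such that $\delta:=\gamma_d+\|\mathcal H\|\gamma_p<1$, where $\|\mathcal H\|$ is the operator norm. The starting point is $w_0=(\rho e,y_0,\rho e)$, where $y_0$ is arbitrary and $\rho>0$ is so large that
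$$
x_*\preceq(1-\gamma_p)\rho e,\qquad z_*\preceq(1-\delta)\rho e.\tag{2}
$$
This is the non-strict form of [4, (17)]. Put $\mu_0=\rho^2$ and $R_0=R(w_0)$. We measure a pair $\xi=(\xi^d,\xi^p)\in\mathcal J\times\mathbb R^m$ in the norm
$$
|\xi|=\max\left\{\frac{\|\xi^d\|}{\gamma_d\rho},\ \frac{\|\mathcal A^+\xi^p\|}{\gamma_p\rho}\right\}.
$$

For $\mu>0$, call $(x,z)$ *$\mu$-centered* if $x,z\succ0$ and $\|\mathbf Q(x^{1/2})z-\mu e\|_2\le\gamma\mu$. Applying $\mathbf Q(x^{-1/2})$ shows that this is equivalent to
$$
x\succ0,\qquad(1-\gamma)\mu x^{-1}\preceq z\preceq(1+\gamma)\mu x^{-1}.\tag{3}
$$
The infeasible central path is given by $R(w)=\theta R_0$, $x\succ0$ and $z=\nu\mu_0x^{-1}$. In our notation, the neighborhood used in [4] is
$$
\mathcal N=\left\{(\theta,\nu,w):\ \begin{array}{l}0<\theta\le\nu\le1,\quad (x,z)\text{ is }\nu\mu_0\text{-centered},\\ R(w)=\theta(R_0+\xi)\text{ for some }\xi\text{ with }|\xi|\le1\end{array}\right\}.
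$$

We need one lemma on centrality and one on residuals. The first is known, and follows from the eigenvalue comparisons in [10, Proposition 21 and Lemma 30]; see also [11]. In the form (3) it needs only the usual eigenvector proof of Lyapunov's lemma, whose Jordan-algebraic version is also used in [8].

**Lemma 2.** Let $x,z\in\mathcal J$, $\mu>0$ and $p\succ0$.

(a) $(x,z)$ is $\mu$-centered if and only if $(\mathbf Q(p)x,\mathbf Q(p^{-1})z)$ is.

(b) If $\|x\circ z-\mu e\|_2\le\gamma\mu$, then $x$ has no zero eigenvalue. If moreover $x\succ0$, then $(x,z)$ is $\mu$-centered.

*Proof.* (a) Apply $\mathbf Q(p^{-1})$ to the bounds on $z$ in (3) and use (J3). For the converse, replace $p$ by $p^{-1}$.

(b) For any $a$ and any spectral decomposition $u=\sum_i\lambda_iq_i$,
$$
\langle a\circ u,q_i\rangle=\langle a,u\circ q_i\rangle=\lambda_i\langle a,q_i\rangle .
$$
For $a=z$ and $u=x$, the left side is positive because $x\circ z\succ0$. So no eigenvalue of $x$ vanishes. For $a=x\succ0$ we have $\langle a,q_i\rangle>0$, so $x\circ u\succeq0$ implies $u\succeq0$. Taking $u=z-(1-\gamma)\mu x^{-1}$ and $u=(1+\gamma)\mu x^{-1}-z$ gives (3). □

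The second lemma writes the construction of [4, Lemma 5] as a right inverse of $\mathcal M$.

**Lemma 3.** Define $\mathcal S\xi=(\mathcal A^+\xi^p,\ 0,\ \xi^d+\mathcal H\mathcal A^+\xi^p)$. Then
$$
\mathcal M\mathcal S\xi=\xi,\qquad\pm\mathcal S\xi\preceq\delta|\xi|\,w_0 .
$$
If (2) holds and $|\xi|\le1$, then also $w_*\preceq w_0+\mathcal S\xi\preceq2w_0$.

*Proof.* The identity follows by substitution. The first and last components of $\mathcal S\xi$ have norms at most $\gamma_p\rho|\xi|$ and $\delta\rho|\xi|$, respectively. The order relations follow from these bounds, $\gamma_p\le\delta<1$, and (2). □

## 4. The inexact infeasible interior-point algorithm

Fix $0<\eta_2\le\eta_1\le1$ with $\eta_2<1$, and numbers $\sigma_k\in(0,1]$ with $\bar\sigma=\sum_{k\ge0}\sigma_k<\infty$. Given $(\theta_k,\nu_k,w_k)\in\mathcal N$, let $\mu_k=\nu_k\mu_0$, let $p_k$ be the NT scaling of $(x_k,z_k)$, and put
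$$
v_k=\mathbf Q(p_k)x_k=\mathbf Q(p_k^{-1})z_k .
$$
The pair $(v_k,v_k)$ is $\mu_k$-centered by Lemma 2(a). Reading (3) eigenvalue by eigenvalue gives
$$
v_k\succ0,\qquad\|v_k^2-\mu_ke\|_2\le\gamma\mu_k,\qquad\langle x_k,z_k\rangle=\|v_k\|^2\le2n\mu_k.\tag{4}
$$

For a direction $\Delta w_k=(\Delta x_k,\Delta y_k,\Delta z_k)$, write $\Delta\hat x_k=\mathbf Q(p_k)\Delta x_k$ and $\Delta\hat z_k=\mathbf Q(p_k^{-1})\Delta z_k$. The inexact Newton system [4, (30)] reads
$$
\mathcal M\Delta w_k=-\eta_1\big(R(w_k)+r_k\big),\tag{5}
$$
$$
v_k\circ(\Delta\hat x_k+\Delta\hat z_k)=(1-\eta_2)\mu_ke-v_k^2+r_k^c.\tag{6}
$$
The errors $r_k=(r_k^d,r_k^p)$ and $r_k^c$ are arbitrary, subject to the tolerances [4, (32)]:
$$
|r_k|\le\theta_k\sigma_k,\qquad\|r_k^c\|\le\tfrac12(1-\eta_2)\gamma\mu_k.\tag{7}
$$

Such directions exist because the square system (5)–(6) is nonsingular. Indeed, a solution of the homogeneous system has $\Delta\hat x_k+\Delta\hat z_k=0$ by Lemma 1(a), and $\langle\Delta\hat x_k,\Delta\hat z_k\rangle\ge0$ by (1). So $\Delta x_k=\Delta z_k=0$, and then $\Delta y_k=0$ by Assumption 2.

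The step length is that of [4, (39)]:
$$
\alpha_k=\min\left\{1,\ \frac1{\eta_1(1+\bar\sigma)},\ \frac{(1-\eta_2)\gamma\mu_k}{2\|\Delta\hat x_k\circ\Delta\hat z_k\|}\right\},\tag{8}
$$
where the last entry is omitted if its denominator is zero.

**Algorithm IIPF** [4]. Start from $w_0$ with $\theta_0=\nu_0=1$. For $k=0,1,\dots$:

1. Stop if $\nu_k<\epsilon$.
2. Take any $\Delta w_k$ satisfying (5)–(7), and define $\alpha_k$ by (8).
3. Set $w_{k+1}=w_k+\alpha_k\Delta w_k$, $\ \theta_{k+1}=(1-\alpha_k\eta_1)\theta_k$ and $\nu_{k+1}=(1-\alpha_k\eta_2)\nu_k$.

**Remark.** The parameter range printed in [4] includes $\eta_2=1$, but the complexity theorem there also needs $\eta_2<1$. For $\eta_2=1$, rule (8) gives $\alpha_k=0$ whenever $\Delta\hat x_k\circ\Delta\hat z_k\ne0$. For example, take $\mathcal J=\mathbb R$, $\mathcal H=0$, $c=0$, the constraint $x=1$, and any large $\rho$. The exact direction has $\Delta x_0=1-\rho$ and $\Delta z_0=-1$, so the method never moves.

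We first check that the iterates stay in $\mathcal N$, keeping track of how much of the allowance $|\xi|\le1$ has been used.

**Lemma 4.** Every iterate $(\theta_k,\nu_k,w_k)$ lies in $\mathcal N$. Moreover, $R(w_k)=\theta_k(R_0+\xi_k)$ with
$$
|\xi_k|\le\frac1{\bar\sigma}\sum_{i<k}\sigma_i\le1-\frac{\sigma_k}{\bar\sigma}.\tag{9}
$$

*Proof.* The claim holds for $k=0$ with $\xi_0=0$. Assume it for $k$, and put $t=\alpha_k\eta_1$. By (8), $t<1$ and $t/(1-t)\le1/\bar\sigma$. As $\eta_2\le\eta_1$, we get $0<\theta_{k+1}\le\nu_{k+1}\le1$. By (5),
$$
R(w_{k+1})=(1-t)R(w_k)-tr_k=\theta_{k+1}(R_0+\xi_{k+1}),\qquad\xi_{k+1}:=\xi_k-\frac t{1-t}\,\frac{r_k}{\theta_k}.
$$
Hence $|\xi_{k+1}|\le|\xi_k|+\sigma_k/\bar\sigma$ by (7), which gives (9) for $k+1$.

For $0\le\alpha\le\alpha_k$, let $\hat x(\alpha)=v_k+\alpha\Delta\hat x_k$, $\hat z(\alpha)=v_k+\alpha\Delta\hat z_k$ and $\mu(\alpha)=(1-\alpha\eta_2)\mu_k>0$. By (6),
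$$
\hat x(\alpha)\circ\hat z(\alpha)-\mu(\alpha)e=(1-\alpha)(v_k^2-\mu_ke)+\alpha\big(r_k^c+\alpha\,\Delta\hat x_k\circ\Delta\hat z_k\big).
$$
By (4), (7) and (8), the $\|\cdot\|_2$-norm of the right side is at most
$$
(1-\alpha)\gamma\mu_k+\alpha(1-\eta_2)\gamma\mu_k=\gamma\mu(\alpha).
$$
By Lemma 2(b), the continuous function $\lambda_{\min}(\hat x(\alpha))$ has no zero on $[0,\alpha_k]$. It is positive at $0$, so $\hat x(\alpha_k)\succ0$. Lemma 2(b) now shows that $(\hat x(\alpha_k),\hat z(\alpha_k))$ is $\mu_{k+1}$-centered. By Lemma 2(a), so is $(x_{k+1},z_{k+1})$. □

The next lemma is the key estimate. It is proved in Section 5.

**Lemma 5.** Suppose that (2) holds, and let $\kappa=\min\{1+\bar\sigma,\ 1/(1-\delta)\}$. Then, at every iteration,
$$
\|\Delta\hat x_k\circ\Delta\hat z_k\|\le\frac{81\kappa^2}{1-\gamma}\,n^2\mu_k .
$$

**Theorem 1.** Suppose that Assumptions 1 and 2 and condition (2) hold, and that the parameters are chosen as above, in particular with $\eta_2<1$. Let $\epsilon\in(0,1)$ and
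$$
T=\max\left\{\eta_1(1+\bar\sigma),\ \frac{162\,\kappa^2n^2}{\gamma(1-\gamma)(1-\eta_2)}\right\}.
$$
For every choice of errors satisfying (7), Algorithm IIPF reaches $\nu_k<\epsilon$ after at most $\lceil(T/\eta_2)\ln(1/\epsilon)\rceil$ iterations. For fixed $\gamma$, $\eta_2$ and $\bar\sigma$, this is $O(n^2\ln(1/\epsilon))$. The final iterate satisfies
$$
x_k,z_k\succ0,\qquad\langle x_k,z_k\rangle\le2n\mu_0\epsilon,\qquad|R(w_k)|\le(|R_0|+1)\epsilon .
$$

*Proof.* Since $T\ge1$, Lemma 5 and (8) give $\alpha_i\ge1/T$ at every iteration. Therefore $\nu_k\le(1-\eta_2/T)^k<\exp(-k\eta_2/T)$ for $k\ge1$, which gives the iteration count. The last assertion follows from Lemma 4, (4) and $\theta_k\le\nu_k<\epsilon$. □

## 5. Proof of Lemma 5

We fix an iteration and drop the index $k$, except on $\sigma_k$. Define
$$
\tilde w=w_0+\mathcal S\xi,\qquad\bar w=w_*+\theta(\tilde w-w_*),\qquad g=\theta(\tilde w-w_*)+\mathcal Sr .
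$$
By Lemmas 3 and 4,
$$
0\preceq w_*\preceq\tilde w\preceq2w_0\tag{10}
$$
and $\theta\mathcal M(\tilde w-w_*)=\theta(R_0+\xi)=R(w)$. Together with (5), the latter gives
$$
\mathcal M(w-\bar w)=0,\qquad\mathcal M(\Delta w+\eta_1g)=0.\tag{11}
$$

We measure triples by the seminorm
$$
N(x',y',z')=\|\mathbf Q(p)x'\|+\|\mathbf Q(p^{-1})z'\|,
$$
and put $\lambda=\sqrt{(1-\gamma)\mu}$. By (4), $v\succeq\lambda e$.

**Step 1: $\bar w$ dominates $g$.** Lemma 3 gives $\tilde w\succeq(1-\delta|\xi|)w_0$. By Lemma 3 again and (7),
$$
\pm\mathcal Sr\preceq\delta\sigma_k\,\theta w_0\preceq\frac{\delta\sigma_k}{1-\delta|\xi|}\,\theta\tilde w .
$$
By (9), the denominator is at least $\sigma_k/\bar\sigma$, and it is also at least $1-\delta$. The fraction is therefore at most $\min\{\bar\sigma,\ \delta/(1-\delta)\}=\kappa-1$. Since $0\preceq\tilde w-w_*\preceq\tilde w$ by (10), and $\bar w=\theta\tilde w+(1-\theta)w_*$, we obtain
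$$
\pm g\preceq\kappa\theta\tilde w\preceq\kappa\bar w.\tag{12}
$$

**Step 2: the size of $g$.** Consider the polynomial
$$
\varphi(t)=\langle x_*+t(\tilde x-x_*),\ z_*+t(\tilde z-z_*)\rangle .
$$
Its constant term is zero, and its coefficients are nonnegative by (10). Since $\theta\le\nu\le1$,
$$
\langle\bar x,\bar z\rangle=\varphi(\theta)\le\theta\varphi(1)=\theta\langle\tilde x,\tilde z\rangle\le4\theta n\rho^2\le4n\mu .
$$
By (1) and (11), $\langle x-\bar x,z-\bar z\rangle\ge0$. With (4), this gives
$$
\langle z,\bar x\rangle+\langle x,\bar z\rangle\le\langle x,z\rangle+\langle\bar x,\bar z\rangle\le6n\mu .
$$
Apply $\mathbf Q(p)$ to the first components in (12) and $\mathbf Q(p^{-1})$ to the last, and use Lemma 1(b). As $\mathbf Q(p)v=z$ and $\mathbf Q(p^{-1})v=x$, we get
$$
\lambda N(g)\le\kappa\big(\langle v,\mathbf Q(p)\bar x\rangle+\langle v,\mathbf Q(p^{-1})\bar z\rangle\big)=\kappa\big(\langle z,\bar x\rangle+\langle x,\bar z\rangle\big)\le6\kappa n\mu.\tag{13}
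$$

**Step 3: the size of $\Delta w$.** By Lemma 1(a), (6), (4) and (7),
$$
\lambda\|\Delta\hat x+\Delta\hat z\|\le\|(1-\eta_2)\mu e-v^2\|+\|r^c\|\le(\eta_2+\gamma)\sqrt n\,\mu+(1-\eta_2)\mu\le2n\mu.\tag{14}
$$
Write $\Delta w+\eta_1g=(x',y',z')$, and let $a_1=\mathbf Q(p)x'$ and $a_2=\mathbf Q(p^{-1})z'$. By (1) and (11), $\langle a_1,a_2\rangle=\langle x',z'\rangle\ge0$. Hence
$$
N(\Delta w+\eta_1g)=\|a_1\|+\|a_2\|\le\sqrt2\,\|a_1+a_2\|\le\sqrt2\,\big(\|\Delta\hat x+\Delta\hat z\|+N(g)\big).
$$
Since $\eta_1\le1\le\kappa$, the bounds (13) and (14) yield
$$
N(\Delta w)\le N(\Delta w+\eta_1g)+N(g)\le(8\sqrt2+6)\frac{\kappa n\mu}\lambda\le\frac{18\kappa n\mu}\lambda .
$$
Finally, by Lemma 1(a),
$$
\|\Delta\hat x\circ\Delta\hat z\|\le\|\Delta\hat x\|\,\|\Delta\hat z\|\le\tfrac14N(\Delta w)^2\le\frac{81\kappa^2}{1-\gamma}\,n^2\mu .\qquad\square
$$
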